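\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[The signature of MDS in higher rank]{On the signature of the multidimensional scaling operator on symmetric spaces of higher rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On spheres and odd-dimensional real projective spaces, the operator $T$ defining multidimensional scaling vanishes only on constants, and its eigenvalues alternate in sign. We show how this breaks down on irreducible symmetric spaces of higher rank. For every simply connected compact simple Lie group $G$ we find the asymptotic proportion of Laplace eigenfunctions annihilated by $T$. It is $1$, $1/|Z(G)|$ or $0$. For the simply connected compact symmetric spaces with restricted root system of type $A$ we give all eigenvalues of $T$ in closed form. Among these spaces, $T$ vanishes only on constants exactly for the spheres and $SU(3)/SO(3)$. On the latter, negative eigenvalues are twice as frequent as positive ones. Finally, on $SU(3)$ the distance reconstruction series, ordered by decreasing modulus of the eigenvalues, tends to $-\infty$ or $+\infty$ at every pair of distinct points.
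\end{abstract}
\maketitle

\section{Introduction}

Classical multidimensional scaling (MDS) converts a table of distances into coordinates by diagonalizing the centered matrix of squared distances. When the sample fills out a compact metric measure space $(X,d,\mu)$, this matrix is replaced by an integral operator \cite{ABK,KST,LM}. What MDS can learn about $X$ then depends on the null space of the operator and on the signs of its eigenvalues.

\subsection{The spectrum of MDS defining operators}
Let $\mu$ be a probability measure, let $P$ be the orthogonal projection of $L^2(X,\mu)$ onto the functions of mean zero, and put
\[
(\mathcal Ku)(x):=-\frac12\int_X d^2(x,y)u(y)\,d\mu(y),\qquad T:=P\mathcal KP .
\]
The \emph{signature} of $T$ lists the numbers of its zero, positive and negative eigenvalues. If $X$ is a closed Riemannian manifold and $T$ is trace class, its eigenvalues $\lambda_i$ and real orthonormal eigenfunctions $\phi_i$ satisfy \cite{KST}
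\begin{equation}\label{eq:rec}
\sum_i\lambda_i\big(\phi_i(x)-\phi_i(y)\big)^2=d^2(x,y)\quad\text{for a.e. }(x,y).
\end{equation}

On spheres the signature is $(1,\infty,\infty)$ \cite{KST,LM}. Ma and Stepanov \cite{MS} proved that $T$ commutes with the Laplacian on closed symmetric spaces, that products of several spheres have signature $(\infty,\infty,\infty)$, and that every $\mathbb{RP}^n$ has infinitely many eigenvalues of each sign. For odd $n>1$ they showed that the signs on $\mathbb{RP}^n$ alternate and that $T$ is not trace class. In that case the positive terms of \eqref{eq:rec} have an infinite sum on a set of positive measure.

There are in fact infinitely many eigenvalues of each sign on every simply connected compact symmetric space. Indeed, such a space contains an isometric copy of a circle \cite{DMOS}, and \cite[Theorem~4.2 and Proposition~4.5]{KMS} apply.

The commutation with the Laplacian allows a finer count. Restrict $T$ to the span of the Laplace eigenfunctions with eigenvalue at most $R$. Let $\delta_0,\delta_+,\delta_-$ be the limits, as $R\to\infty$, of the \emph{proportions} of zero, positive and negative eigenvalues of this restriction. For spheres and odd-dimensional projective spaces, alternation gives $(\delta_0,\delta_+,\delta_-)=(0,\frac12,\frac12)$.

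\subsection{Questions and results}
In the examples above, a large null space occurs only for products, and the two signs are balanced. This suggests three ways of strengthening the results of \cite{MS} for irreducible symmetric spaces.
\begin{itemize}
\item[(Q1)] Does $T$ vanish only on constants? Is at least a positive proportion of its eigenvalues non-zero?
\item[(Q2)] Are positive and negative eigenvalues equally frequent?
\item[(Q3)] If $T$ is not trace class, can \eqref{eq:rec} be restored by keeping the $N$ eigenvalues of largest modulus and averaging over $N$?
\end{itemize}
All the answers are negative.

We compute $\delta_0$ for every simply connected compact simple Lie group (Theorem~\ref{thm:groups}). For instance, on $Spin(n)$ with $n\ge5$,
\[
\delta_0=1,\ 1,\ \tfrac14,\ 0\qquad\text{for}\quad n\equiv0,\ 1,\ 2,\ 3\pmod 4 .
\]
We also have $\delta_0=1$ on real Grassmannians of rank at least three (Proposition~\ref{prop:gr}). Thus the infinitude of positive and negative eigenvalues cannot be improved to a positive proportion.

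For the simply connected spaces of type $A$, namely the spheres, $SU(n)$, $SU(n)/SO(n)$, $SU(2n)/Sp(n)$ and $E_6/F_4$, we give one product formula for all eigenvalues (Theorem~\ref{thm:A}). Among them, the signature is $(1,\infty,\infty)$ only for the spheres and for $SU(3)/SO(3)$. The latter has proportions $(0,\frac13,\frac23)$.

Finally, on $SU(3)$ the partial sums in (Q3) behave like $-cN^{1/7}$, with $c>0$, whenever $x^{-1}y$ is not central (Theorem~\ref{thm:div}). So the reconstructed squared distances tend to $-\infty$, and averaging with non-negative weights does not help.

The null space has a statistical meaning. If $h\neq0$ is a real smooth function of mean zero with $\mathcal Kh=0$, then for small $\varepsilon$ the probability measures $\mu$ and $(1+\varepsilon h)\mu$ have the same mean squared distance to every point. On $SU(3)$ one may take the real part of the character of $\operatorname{Sym}^6\mathbb C^3$.

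To our knowledge, the eigenvalues of $T$ had not been computed on any irreducible space of higher rank. Baldi and Rossi \cite{BR} expanded $d$, rather than $d^2$, in characters of $SU(2)$ and $SO(3)$. Zhou \cite{Zhou} uses Voronoi cells in the Fourier analysis of distances on flat tori. Our main tools are Brion's formula \cite{Brion} and Kadell's extension of the Selberg integral \cite{Kadell}.

\section{Notation and preliminaries}

We write $e(t):=e^{2\pi it}$ and $\sinc t:=\sin(\pi t)/(\pi t)$. For $\nu\in\Z^n$ we put $|\nu|:=\sum_j\nu_j$ and $\bar\nu:=|\nu|/n$. For vectors denoted by other letters than $\nu$ and $\kappa$, $|\cdot|$ is the Euclidean norm. A statement holds for \emph{generic} points of a lattice if it holds outside finitely many affine hyperplanes. The measure $\mu$ is always the normalized Riemannian volume.

\subsection{Review on symmetric spaces}\label{sec:sym}
Let $X$ be a simply connected compact irreducible symmetric space with base point $o$. We use the following standard facts \cite{Hel1,Hel2,Sakai}. A maximal flat through $o$ is a torus $\R^r/\Lambda$, where $\Lambda$ is the coroot lattice of the restricted root system. We scale the metric so that on this torus
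\[
d(o,x)=2\pi\dist(x,\Lambda).
\]
The space $L^2(X)$ is a sum of inequivalent irreducible representations $V_\kappa$, indexed by the dominant weights $\kappa\in\Lambda^*$. For $\kappa\ne0$ the operator $T$ acts on $V_\kappa$ as the real scalar
\begin{equation}\label{eq:eig}
\lambda_\kappa=-\frac12\int_Xd^2(o,x)\varphi_\kappa(x)\,d\mu(x),
\end{equation}
where $\varphi_\kappa$ is the spherical function. On a group, $\varphi_\kappa=\chi_\kappa/D_\kappa$ and $\dim V_\kappa=D_\kappa^2$, where $\chi_\kappa$ is the irreducible character and $D_\kappa$ is its degree.

The dimension of $V_\kappa$ is a polynomial in $\kappa$. The Laplace eigenvalue is a quadratic polynomial whose leading part is a multiple of the squared Euclidean norm. Hence proportions are computed by Riemann sums. In particular, the zero set of a non-zero polynomial is negligible, and the cosets of a sublattice of finite index have equal shares of any open semialgebraic cone.

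Suppose that on each such coset $\lambda_\kappa$ generically has the sign of a rational function. Then $\delta_0$ and $\delta_\pm$ exist, and $\delta_0$ is the fraction of the cosets whose function is identically zero. On the other cosets, the sign is that of the leading homogeneous part, apart from a negligible set.

\subsection{Review on polyhedral cones}
For a pointed polyhedral cone $C\subset\R^r$ of full dimension, the integral $\int_Ce^{-\xi\cdot x}dx$ extends to a non-zero rational function $I_C(\xi)$. Triangulating $C$ without new edges gives
\begin{equation}\label{eq:cone}
I_C(\xi)=\sum\frac{|\det(u_1,\dots,u_r)|}{(\xi\cdot u_1)\cdots(\xi\cdot u_r)},
\end{equation}
where the sum is over the simplicial cones and the $u_j$ span their edges. In particular, $I_{-C}=(-1)^rI_C$. If finitely many such cones tile $\R^r$, their functions $I_C$ sum to zero. If $V$ is a polytope, $C_v$ is its tangent cone at the vertex $v$, and $I_v:=I_{C_v}$, then Brion's formula states that
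\begin{equation}\label{eq:brion}
\int_Ve^{-\xi\cdot x}dx=\sum_ve^{-\xi\cdot v}I_v(\xi).
\end{equation}
See \cite{Brion,Bar} for these facts.

We also need the restriction of $(\xi\cdot u)I_C(\xi)$ to the hyperplane $u^\perp$. By \eqref{eq:cone}, it vanishes unless $u$ or $-u$ spans an edge of $C$. If $u$ spans an edge, it equals $|u|I_{C'}$, where $C'$ is the orthogonal projection of $C$ to $u^\perp$. This is because the simplicial cones containing $u$ project to a triangulation of $C'$.

\section{The squared distance to a lattice}

Let $\Lambda\subset\R^r$ be a lattice with Voronoi cell $V$, and let $f:=\dist^2(\cdot,\Lambda)$. Put
\[
\hat f(\xi):=\frac1{\operatorname{vol}V}\int_V|x|^2e(-\xi\cdot x)\,dx,\qquad
\Phi(\xi):=\frac1{\operatorname{vol}V}\int_Ve(-\xi\cdot x)\,dx .
\]
The function $f$ is periodic and Lipschitz, and $\nabla f=2x$ inside $V$. Integration by parts on the torus gives
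\begin{equation}\label{eq:parts}
2\pi^2\hat f(\xi)\,\xi=\nabla\Phi(\xi),\qquad \xi\in\Lambda^*.
\end{equation}

\subsection{The lattices of type $A$}
Let $\Lambda=A_{n-1}:=\{x\in\Z^n:\sum_jx_j=0\}$. Its dual lattice consists of the vectors $\xi_\nu:=\nu-\bar\nu(1,\dots,1)$ with $\nu\in\Z^n$. Put $S_\nu(s):=\prod_j\sinc(\nu_j-s)$.

\begin{lemma}\label{lem:An}
If $\xi_\nu\ne0$, then
\[
\hat f(\xi_\nu)=-\frac1{2n}\lim_{s\to\bar\nu}\frac{S_\nu(s)}{\sin^2\pi s}.
\]
\end{lemma}

\begin{proof}
Write $\xi=\xi_\nu$. The cell $V$ is defined by $\max x_j-\min x_j\le1$ in the hyperplane $\sum x_j=0$. It is tiled by the projections of the $n$ facets $\{x_j=\frac12\}$ of the cube $[-\frac12,\frac12]^n$, and these have equal volumes. Since $\Phi$ is real,
\[
\Phi(t\xi)=\frac1n\sum_j\cos(\pi t\xi_j)\prod_{k\ne j}\sinc(t\xi_k).
\]
By \eqref{eq:parts}, the derivative of this expression at $t=1$ is $2\pi^2|\xi|^2\hat f(\xi)$.

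If $\bar\nu\notin\Z$, rewrite the expression as
\[
\frac1n\prod_k\sinc(t\xi_k)\cdot\sum_j\pi t\xi_j\cot(\pi t\xi_j).
\]
The $\xi_j$ are all congruent to $-\bar\nu$ modulo $1$ and sum to zero. So the last sum vanishes at $t=1$, and its derivative there is $-\pi^2|\xi|^2/\sin^2\pi\bar\nu$. This proves the formula in this case.

Now let $\bar\nu\in\Z$, so that $\xi\in\Z^n$. If $\xi$ has at least three non-zero coordinates, both sides vanish. Otherwise $\xi=(k,-k,0,\dots,0)$ up to order. Then the derivative is $2/n$ and the limit is $-1/(\pi k)^2$, as required.
\end{proof}

\subsection{Contributions of the holes}
A \emph{hole} is a class $c\in\R^r/\Lambda$ containing a vertex of $V$. We write $v\in c$ for the vertices of $V$ in this class, which are its shortest vectors. Their tangent cones are
\[
C_v=\{u:\ u\cdot v\le u\cdot v'\text{ for all }v'\in c\}.
\]
These cones tile $\R^r$, so $\sum_{v\in c}I_v=0$. Put $J_c:=\sum_{v\in c}I_v\,v$. We call $c$ \emph{simplicial} if its vertices form a regular simplex centered at the origin.

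\begin{lemma}\label{lem:holes}
Suppose that $r\ge2$ and that all holes have finite order. Then $J_c(\xi)=R_c(\xi)\,\xi$ for scalar rational functions $R_c$. There is a constant $\gamma\neq0$ such that
\begin{equation}\label{eq:holes}
\hat f(\xi)=\gamma\sum_ce(-\xi\cdot c)R_c(\xi)\qquad\text{for generic }\xi\in\Lambda^*.
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[(a)] $R_{-c}=(-1)^{r+1}R_c$ and $\sum_cR_c=0$.
\item[(b)] If $c$ is simplicial, then $R_c$ is a non-zero multiple of $\prod_{v\in c}(\xi\cdot v)^{-1}$.
\item[(c)] If $R_c\ne0$, then the translates $R_c(\cdot+b)$, $b\in\R^r$, are linearly independent.
\end{itemize}
\end{lemma}

\begin{proof}
Replace $\xi$ by $2\pi i\xi$ in \eqref{eq:brion} and differentiate. At a point of $\Lambda^*$, the factor $e(-\xi\cdot v)$ is constant on each hole, so the terms containing $\nabla I_v$ cancel. By \eqref{eq:parts},
\[
\hat f(\xi)\,\xi=\gamma\sum_ce(-\xi\cdot c)J_c(\xi)
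\]
for generic $\xi\in\Lambda^*$. Choose $N$ with $Nc=0$ for all holes. On each coset of $N\Lambda^*$ the right-hand side is a rational function that is parallel to $\xi$ at generic lattice points, and hence identically. Distinct holes give distinct characters of $\Lambda^*/N\Lambda^*$. Therefore each $J_c(\xi)$ is parallel to $\xi$, and \eqref{eq:holes} follows.

(a) The first identity follows from $I_{-v}=(-1)^rI_v$. For the second, \eqref{eq:brion} shows that $t^{-r}\sum_ve^{-t\xi\cdot v}I_v(\xi)$ is entire in $t$. As $r\ge2$, its coefficient of $t^{1-r}$ vanishes. This coefficient is $-|\xi|^2\sum_cR_c(\xi)$.

(b) The cone $C_v$ is spanned by the other vertices of $c$. Hence $I_v=a(\xi\cdot v)/\prod_{v'\in c}\xi\cdot v'$, with $a>0$ independent of $v$. Moreover, $\sum_{v\in c}(\xi\cdot v)v$ is a positive multiple of $\xi$.

(c) We use Laplace transforms, as in \cite{BV}. Fix $u_0\neq0$. By \eqref{eq:cone}, the function $R_c=(u_0\cdot J_c)/(u_0\cdot\xi)$ is a linear combination of functions $\prod_{j=0}^r(\xi\cdot u_j)^{-1}$ in which the $u_j$ span $\R^r$. After changing signs, we may assume that all the linear forms $\xi\cdot u_j$ that occur are positive on a common non-empty open cone. On this cone each product is the Laplace transform of the image of Lebesgue measure on $\R_+^{r+1}$ under $t\mapsto\sum t_ju_j$. This image is absolutely continuous.

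So $R_c$ is the Laplace transform of a function $g$ that is non-zero on a set of positive measure. On a non-empty open set, $\sum_k a_kR_c(\cdot+b_k)$ is the Laplace transform of $g(x)\sum_k a_ke^{-b_k\cdot x}$. A non-trivial exponential sum vanishes only on a null set. The claim now follows from the injectivity of the Laplace transform.
\end{proof}

The holes of the root lattices are known \cite[Chapters~4 and~21]{CS}. We need the following cases.
\begin{itemize}
\item $\Z^r$ has one hole.
\item $A_2$ has two simplicial holes $\pm c$, of order $3$.
\item The holes of $D_r$, $r\ge3$, are the three non-zero elements of $D_r^*/D_r$. For even $r$ they have order $2$. For odd $r$ they are $\pm c$ and $z=2c$, where $c$ has order $4$ and $z$ has the vertices $\pm e_1,\dots,\pm e_r$.
\item The holes of $E_6$ are the two non-zero elements $\pm c$ of $E_6^*/E_6$. Each has $27$ vertices.
\item $E_7$ has one hole $z$ of order $2$, and simplicial holes $c$ with $2c=z$.
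\item $E_8$ has holes of order $2$, and simplicial holes of order $3$.
\end{itemize}
In each of $E_7$ and $E_8$, the vertices of all simplicial holes have the same length.

\begin{proposition}\label{prop:root}
For $\Z^r$ with $r\ge2$, and for $D_r$ with even $r\ge4$, we have $\hat f(\xi)=0$ for generic $\xi\in\Lambda^*$.

For $A_2$, $E_6$, $E_7$, $E_8$, and $D_r$ with odd $r\ge3$, let $H$ contain one hole from each pair $\pm c$ with $c\ne-c$. Then for generic $\xi\in\Lambda^*$ and a constant $\gamma'\ne0$,
\begin{equation}\label{eq:psi}
\hat f(\xi)=\gamma'\sum_{c\in H}\psi(\xi\cdot c)R_c(\xi),\qquad
\psi(t):=\begin{cases}\sin2\pi t,&r\text{ even},\\ \cos2\pi t-\cos4\pi t,&r\text{ odd}.\end{cases}
\end{equation}
For each $c\in H$ we have $R_c\ne0$, and $\psi(\xi\cdot c)=0$ if and only if $\xi\cdot c\in\Z$.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:holes}(a). A single hole has $R_c=0$, and so does a hole of order $2$ in even dimension. This gives the first assertion, and \eqref{eq:psi} for even $r$. For odd $r$ we have $R_z=-2\sum_{c\in H}R_c$ and $e(-\xi\cdot z)=\cos(4\pi\xi\cdot c)$, which gives \eqref{eq:psi}. The statement on the zeros of $\psi$ holds because $c$ has order $3$ for even $r$ and order $4$ for odd $r$.

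It remains to show that $R_c\ne0$. For $A_2$, $E_7$ and $E_8$ this is Lemma~\ref{lem:holes}(b). For $D_r$ with $r$ odd,
\[
e_1\cdot J_z=I_{e_1}-I_{-e_1}=2I_{e_1}\ne0,
\]
and $R_z=-2R_c$.

For $E_6$, fix a vertex $u\in c$. Its scalar products with the vertices of $c$ are $\frac43$ (once), $\frac13$ (sixteen times) and $-\frac23$ (ten times). The last ten vertices are $-u/2\pm e_j$, where $e_1,\dots,e_5$ is an orthonormal basis of $u^\perp$. The vector $-u$ belongs only to $C_u$, and lies in its interior. The vector $u$ belongs to $C_v$ exactly for those ten vertices $v$.

For $v=-u/2\pm e_1$, the projection of $C_v$ to $u^\perp$ is $\pm C'$, where
\[
C':=\{y\in u^\perp:\ y\cdot e_1\le-|y\cdot e_j|\text{ for }j=2,\dots,5\}.
\]
This cone is pointed, so $u$ spans an edge of $C_v$. The other eight vertices are orthogonal to $e_1$. Hence the restriction of $(\xi\cdot u)(e_1\cdot J_c)$ to $u^\perp$ is $|u|(I_{C'}-I_{-C'})$. As $u^\perp$ has odd dimension, this equals $2|u|I_{C'}\ne0$.
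\end{proof}

\section{MDS for symmetric spaces of higher rank}

\subsection{Spaces of type $A$}
Let $X$ be a simply connected compact irreducible symmetric space with restricted root system $A_{n-1}$ and root multiplicity $2\theta$. These are the following spaces.
\[
\begin{array}{c|ccccc}
X&\mathbb S^m,\ m\ge2&SU(n)/SO(n)&SU(n)&SU(2n)/Sp(n)&E_6/F_4\\ \hline
n&2&n&n&n&3\\
\theta&(m-1)/2&1/2&1&2&4
\end{array}
\]
We take $\Lambda=A_{n-1}$, so that the spheres have radius $\sqrt2$. The dominant weights are the non-increasing $\kappa\in\Z^n$, modulo constant vectors. The radial part of $\mu$ has density
\[
w(x)=\text{const}\cdot\prod_{j<k}|e(x_j)-e(x_k)|^{2\theta}.
\]
We regard $w$ as a function of mean one on $\R^n/\Z^n$. For a partition $\kappa$, the function $\varphi_\kappa$ is the Jack polynomial with parameter $1/\theta$ in $e(x_1),\dots,e(x_n)$, normalized by $\varphi_\kappa(0)=1$ \cite{BO}.

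We use the circular form of Kadell's integral \cite{Kadell}, \cite[Chapter~12]{For}, together with the Morris integral \cite[(1.18)]{FW}. Let $[t]_\kappa:=\prod_j(t-\theta(j-1))_{\kappa_j}$, where $(t)_k$ is the rising factorial. With the two Morris parameters equal to $-s$ and $s$, these results state that
\[
Q(s):=\int_{[-1/2,1/2]^n}w(x)\varphi_\kappa(x)\,e\Big(-s\sum_jx_j\Big)dx
\]
is equal to
\[
\frac{(-1)^{|\kappa|}[-s]_\kappa}{[1-s+\theta(n-1)]_\kappa}\prod_{j=0}^{n-1}\frac{\Gamma(1+j\theta)^2}{\Gamma(1-s+j\theta)\Gamma(1+s+j\theta)} .
\]
Absorbing the rising factorials into the Gamma functions, we get
\begin{equation}\label{eq:Q}
Q(s)=\prod_{j=1}^n\frac{\Gamma(1+\theta(j-1))^2}{\Gamma(1+\theta(n-j)+\kappa_j-s)\,\Gamma(1+\theta(j-1)-\kappa_j+s)} .
\end{equation}

\begin{theorem}\label{thm:A}
For every non-zero dominant weight $\kappa$, with $Q$ given by \eqref{eq:Q},
\[
\lambda_\kappa=\frac{\pi^2}n\lim_{s\to\bar\kappa}\frac{Q(s)}{\sin^2\pi s}.
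\]
\end{theorem}

\begin{proof}
Neither side changes when a constant vector is added to $\kappa$, so we may assume that $\kappa$ is a partition. The function $w\varphi_\kappa$ is continuous on $\R^n/\Z^n$. By homogeneity, its Fourier series has the form
\[
w\varphi_\kappa=\sum_{|\nu|=|\kappa|}a_\nu e(\nu\cdot x),
\]
and $a_\nu$ is also the Fourier coefficient at $\xi_\nu$ of its restriction to the maximal flat. If a constant vector $\nu$ occurs, its coefficient is $\int_X\varphi_\kappa\,d\mu=0$. Parseval's identity, applied on the flat and on the cube, gives
\[
\lambda_\kappa=-2\pi^2\sum_\nu a_\nu\hat f(\xi_\nu),\qquad Q(s)=\sum_\nu a_\nu S_\nu(s).
\]
By the Cauchy--Schwarz inequality, the second series converges locally uniformly for $s\in\mathbb C$. It can therefore be differentiated term by term. If $\bar\kappa\in\Z$, every $S_\nu$ with non-constant $\nu$ vanishes at $\bar\kappa$ to order at least two. So in all cases the limit in the theorem can be taken term by term, and Lemma~\ref{lem:An} completes the proof.
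\end{proof}

\begin{corollary}\label{cor:A}
Let $X$ be one of the spaces in the table.
\begin{itemize}
\item[(i)] The signature of $T$ is $(1,\infty,\infty)$ if $X$ is a sphere or $SU(3)/SO(3)$. Otherwise it is $(\infty,\infty,\infty)$.
\item[(ii)] On $SU(3)/SO(3)$ we have $(\delta_0,\delta_+,\delta_-)=(0,\frac13,\frac23)$.
\item[(iii)] On $SU(n)$, $n\ge3$, we have $\delta_0=1/n$. The difference $\delta_+-\delta_-$ is $0$ for odd $n$, and $(-1)^{n/2+1}/n$ for even $n$.
\end{itemize}
\end{corollary}

\begin{proof}
As noted in the introduction, there are infinitely many eigenvalues of each sign. For $n=2$ and $\kappa=(k,0)$, each of the two factors of $Q$ has a simple zero at $k/2$ if $k$ is even, and no zero there if $k$ is odd. Hence $\lambda_\kappa\ne0$.

Let $n\ge3$ and $\theta\in\Z$. If $\bar\kappa\notin\Z$, no factor of \eqref{eq:Q} vanishes at $\bar\kappa$. Otherwise we may assume $\bar\kappa=0$. The $j$-th factor then has a simple zero at $s=0$ if
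\begin{equation}\label{eq:zero}
\kappa_j\notin[-\theta(n-j),\ \theta(j-1)],
\end{equation}
and is non-zero if not. Condition \eqref{eq:zero} always holds for $j=1$ and $j=n$. Thus $\lambda_\kappa=0$ exactly when it also holds for some $1<j<n$. This is generic among the weights with $\bar\kappa\in\Z$, so $\delta_0=1/n$.

Let $\theta=\frac12$ and $n\ge4$. If $\bar\kappa=0$ and $\kappa_3\ge2$, the factors with $j=1,3,n$ all vanish at $s=0$. So $\lambda_\kappa=0$ for infinitely many $\kappa$.

Let $\theta=\frac12$ and $n=3$, and put $\ell:=\xi_\kappa+(\frac12,0,-\frac12)$. The identity
\[
\frac1{\Gamma(\frac32+t)\Gamma(\frac32-t)}=\frac{\cos\pi t}{\pi(\frac14-t^2)}
\]
turns Theorem~\ref{thm:A} into
\[
\lambda_\kappa=\frac{\cos2\pi\bar\kappa}{12\,(\ell_1^2-\frac14)(\ell_2^2-\frac14)(\ell_3^2-\frac14)} .
\]
Here $\ell_1>\frac12$, $\ell_3<-\frac12$ and $\ell_2\in\frac13\Z$. The denominator is non-zero, and it is generically positive. The numerator is $1$ if $3$ divides $|\kappa|$, and $-\frac12$ otherwise. This proves (i) and (ii).

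For the signs in (iii), let $\theta=1$ and $|\kappa|=k\in\{1,\dots,n-1\}$, and put $\xi=\xi_\kappa$. By the reflection formula, the $j$-th factor of $Q(\bar\kappa)$ is a positive multiple of
\[
(-1)^{j-1}\sin(\pi\xi_j)\Big/\prod_{i=1-j}^{n-j}(\xi_j+i).
\]
So for generic $\kappa$ the sign of $\lambda_\kappa$ is
\[
(-1)^{k+n+n(n-1)/2}\,\sign(\xi_1\cdots\xi_n)^n .
\]
For odd $n$, in each open cone where $\xi_1\cdots\xi_n$ has constant sign, half of the $n-1$ values of $k$ give each sign. For even $n$, the sign is $(-1)^{k+n/2}$. This proves (iii).
\end{proof}

The example in the introduction is the weight $(6,0,0)\sim(4,-2,-2)$ of $SU(3)$, which satisfies \eqref{eq:zero} for $j=2$.

\subsection{Simple Lie groups}

\begin{theorem}\label{thm:groups}
Let $G$ be a simply connected compact simple Lie group with a bi-invariant metric and center $Z(G)$. The proportions $\delta_0,\delta_+,\delta_-$ exist, and $\delta_0$ is as follows.
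\[
\begin{array}{c|l}
\delta_0&G\\ \hline
1&Sp(r)\ (r\ge2),\quad Spin(4m),\ Spin(4m+1)\ (m\ge2),\quad F_4\\
1/|Z(G)|&SU(n)\ (n\ge3),\quad Spin(4m+2)\ (m\ge1),\quad E_6\\
0&SU(2),\quad Spin(4m+3)\ (m\ge1),\quad G_2,\ E_7,\ E_8
\end{array}
\]
In the last two rows, both $\delta_+$ and $\delta_-$ are positive.
\end{theorem}

\begin{proof}
The group $SU(2)$ is a sphere, and $SU(n)$ with $n\ge3$ is covered by Corollary~\ref{cor:A}. For the other groups, the coroot lattice $\Lambda$ is similar to the following one.
\[
\begin{array}{c|ccccc}
G&Sp(r)&Spin(2r),\ Spin(2r+1)&G_2&F_4&E_r\\ \hline
\Lambda&\Z^r&D_r&A_2&D_4&E_r
\end{array}
\]
Let $W$ be the Weyl group and $\rho$ the half-sum of the positive roots. By \eqref{eq:eig} and Weyl's integration and character formulas,
\begin{equation}\label{eq:weyl}
\lambda_\kappa=-\frac{2\pi^2}{D_\kappa}\sum_{w\in W}\det(w)\,\hat f(\kappa+\rho-w\rho).
\end{equation}
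For the groups in the first row, Proposition~\ref{prop:root} shows that $\lambda_\kappa=0$ for generic $\kappa$. Hence $\delta_0=1$.

For the remaining groups, fix a coset $\kappa_0+12\Lambda^*$. By \eqref{eq:psi}, at its generic points the sum in \eqref{eq:weyl} equals the rational function $F:=\gamma'\sum_{c\in H}F_c$, where
\[
F_c(\kappa):=\sum_{w\in W}\det(w)\,\psi\big((\kappa_0+\rho-w\rho)\cdot c\big)\,R_c(\kappa+\rho-w\rho).
\]
We claim that $F=0$ only if every $F_c=0$. The set $H$ has one element except for $E_7$ and $E_8$. In those two cases, Lemma~\ref{lem:holes}(b) shows that the poles of $F_c$ lie on hyperplanes orthogonal to vertices of $c$. Vertices of different holes in $H$ are not proportional, since they have equal length and $H$ contains no opposite holes. Hence $F=0$ forces each $F_c$ to be a polynomial. As $F_c$ tends to zero along generic rays, it vanishes.

The vectors $\rho-w\rho$ are distinct. By Lemma~\ref{lem:holes}(c) and Proposition~\ref{prop:root}, $F_c=0$ if and only if
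\[
(\kappa_0+\rho-w\rho)\cdot c\in\Z\qquad\text{for all }w\in W.
\]
The vectors $\rho-w\rho$ lie in the root lattice, and they include $0$ and all simple roots. So this condition says that $\kappa_0\cdot c\in\Z$ and that $c$, viewed as an element of the maximal torus, is central in $G$.

For $Spin(4m+3)$, $G_2$, $E_7$ and $E_8$, the center has order at most $2$, while $c$ has order $3$ or $4$. Thus $F\ne0$ on every coset, and $\delta_0=0$. For $Spin(4m+2)$ and $E_6$, the hole $c$ generates the center. Thus $F=0$ exactly on the cosets contained in the root lattice, and $\delta_0=1/|Z(G)|$.

Finally, $\psi(\xi\cdot c)$ has mean zero over $\xi\in\Lambda^*/12\Lambda^*$. So the functions $F$ belonging to the different cosets sum to zero. Among the non-zero ones, consider those of highest degree. Their leading homogeneous parts also sum to zero. At a suitable point of the open Weyl chamber, one of these parts is therefore positive and another is negative. Hence $\delta_\pm>0$.
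\end{proof}

The theorem does not decide whether the null space is finite-dimensional on $Spin(4m+3)$, $G_2$, $E_7$ and $E_8$.

\subsection{Real Grassmannians}
The higher rank analogues of $\mathbb{RP}^n$ can be treated by a direct argument.

\begin{proposition}\label{prop:gr}
On the Grassmannian of $k$-planes in $\R^n$, with $3\le k\le n/2$ and its $O(n)$-invariant metric, $\delta_0=1$.
\end{proposition}

\begin{proof}
The $O(n)$-irreducible components of $L^2$ are indexed by the partitions $\kappa$ with at most $k$ parts. Let $\vartheta_i$ be the principal angles to the base plane, and put $y_i:=\cos^2\vartheta_i$. By \cite{JC}, $\varphi_\kappa$ is a linear combination of the zonal polynomials $C_\sigma(y)$ with $\sigma\subseteq\kappa$, and $C_\kappa$ has a non-zero coefficient. Hence $C_\sigma$ is a linear combination of the $\varphi_\kappa$ with $\kappa\subseteq\sigma$.

For $m\ge1$, the coefficient of $C_\sigma$ in the power sum $\sum_iy_i^m$ is a multiple of the product of $2(j-1)-(i-1)$ over the boxes $(i,j)\ne(1,1)$ of $\sigma$ \cite[Section~VI.10]{Mac}. It vanishes if $\sigma$ contains the box $(3,2)$. So every power sum is orthogonal to all $\varphi_\kappa$ with $\kappa_3\ge2$.

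Up to scale, $d^2(o,\cdot)=\sum_i\arccos^2\sqrt{y_i}$. By the Weierstrass theorem, this is a uniform limit of linear combinations of power sums and constants. Hence $\lambda_\kappa=0$ whenever $\kappa_3\ge2$. The remaining weights lie on two hyperplanes and are negligible, as in Section~\ref{sec:sym}.
\end{proof}

\section{Distance reconstruction on $SU(3)$}

Order the non-zero eigenvalues of $T$ on $SU(3)$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Choose any corresponding real orthonormal eigenfunctions $\phi_i$, and put
\[
\Sigma_N(x,y):=\sum_{i\le N}\lambda_i\big(\phi_i(x)-\phi_i(y)\big)^2 .
\]

\begin{theorem}\label{thm:div}
There are constants $c_1,c_2>0$ such that, for all $x\ne y$ in $SU(3)$,
\[
\lim_{N\to\infty}\frac{\Sigma_N(x,y)}{N^{1/7}}=\begin{cases}-c_1&\text{if }x^{-1}y\text{ is not central},\\ \phantom{-}c_2&\text{if }x^{-1}y\text{ is central}.\end{cases}
\]
\end{theorem}

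\begin{proof}
\emph{Step 1: the eigenvalues.} Write $\kappa=(p,0,-q)$ with $p,q\ge0$, and put $j:=p-q$ and $L:=p+q\ge1$. Then $L\ge|j|$, $L\equiv j\pmod2$, and $D_\kappa=(p+1)(q+1)(L+2)/2$. Let
\[
b(t):=\frac1{\Gamma(2+t)\Gamma(2-t)}=\frac{\sin\pi t}{\pi t(1-t^2)},\qquad\beta_j:=(-1)^jb(j/3).
\]
Theorem~\ref{thm:A} gives
\[
\lambda_\kappa=-\frac{4\beta_j}{3(u^3-u)(v^3-v)},\qquad u:=1+\frac L2+\frac j6,\quad v:=1+\frac L2-\frac j6 .
\]
Since $u,v\ge1+L/3$, there is a constant $C$ such that $|\lambda_\kappa|\le C|\beta_j|L^{-6}$ and $D_\kappa^2\le CL^6$ for all $\kappa\neq0$. For fixed $j$ with $\beta_j\neq0$ and $L\to\infty$,
\[
\lambda_\kappa\sim-\tfrac{256}3\beta_jL^{-6},\qquad D_\kappa^2\sim L^6/64 .
\]

\emph{Step 2: sums over large eigenvalues.} Put
\[
\Omega_t:=\{\kappa:|\lambda_\kappa|>t\},\qquad a:=\tfrac1{896}\big(\tfrac{256}3\big)^{7/6},\qquad B_j:=\sign(\beta_j)|\beta_j|^{7/6}.
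\]
Summing first over $L$, we obtain for every bounded sequence $(m_j)$, as $t\to0$,
\begin{align}
t^{7/6}\sum_{\kappa\in\Omega_t}D_\kappa^2&\longrightarrow a\sum_{j\in\Z}|B_j|,\label{eq:count}\\
t^{1/6}\sum_{\kappa\in\Omega_t}m_j\lambda_\kappa D_\kappa^2&\longrightarrow-7a\sum_{j\in\Z}m_jB_j.\label{eq:trace}
\end{align}
Here the limit may be interchanged with the sum over $j$. Indeed, only $1\le L\le(C|\beta_j|/t)^{1/6}$ contribute. So the $j$-th term on each left-hand side is bounded by a constant times $|B_j|$, and $|B_j|=O(|j|^{-7/2})$. The same bound shows that $\sum_{\Omega_t}|\lambda_\kappa|D_\kappa^2=O(t^{-1/6})$.

\emph{Step 3: the partial sums.} Take $t=|\lambda_N|$. Since the limit in \eqref{eq:count} exists, the total multiplicity of the eigenvalues $\pm t$ is $o(t^{-7/6})$, and $N\sim at^{-7/6}\sum_j|B_j|$. The projection onto $V_\kappa$ has a kernel of modulus at most $D_\kappa^2$. So the eigenvalues $\pm t$ contribute $o(t^{-1/6})$ to $\Sigma_N$. With $g:=x^{-1}y$, we get
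\[
\Sigma_N(x,y)=2\sum_{\kappa\in\Omega_t}\lambda_\kappa D_\kappa^2\Big(1-\frac{\operatorname{Re}\chi_\kappa(g)}{D_\kappa}\Big)+o(t^{-1/6}).
\]

If $g$ is not central, at most two of its eigenvalues coincide, and Weyl's character formula gives $|\chi_\kappa(g)|\le C_gL$. As $D_\kappa\ge L^2/2$, the ratio $\chi_\kappa(g)/D_\kappa$ tends to zero. Its total contribution is therefore $o(t^{-1/6})$.

If $g\ne1$ is central, the bracket equals $\frac32$ for $3\nmid j$, and $0$ otherwise. By \eqref{eq:trace}, in the two cases respectively,
\[
t^{1/6}\Sigma_N\longrightarrow-14a\sum_{j}B_j\qquad\text{and}\qquad t^{1/6}\Sigma_N\longrightarrow-21a\sum_{3\nmid j}B_j .
\]
It remains to prove that $\sum_{3\nmid j}B_j<0<\sum_jB_j$.

\emph{Step 4: the two signs.} We have $\beta_{-j}=\beta_j$, $\beta_0=1$ and $\beta_{3}=-\frac12$, and $\beta_j=0$ for $j=6,9,\dots$. For positive $j$ not divisible by $3$,
\[
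|\beta_j|=\frac{A}{j|j^2-9|},\qquad A:=\frac{27\sqrt3}{2\pi}.
\]
The sign is negative for $j=1$ and positive for $j=2$. It then alternates along $j=4,5,7,8,\dots$, starting with $+$. Thus $\sum_{3\nmid j}B_j=2A^{7/6}E$, where
\begin{align*}
E={}&-8^{-7/6}+10^{-7/6}+28^{-7/6}-80^{-7/6}\\
&+280^{-7/6}-440^{-7/6}+910^{-7/6}-1232^{-7/6}+\cdots .
\end{align*}
To six decimals, the moduli of these eight terms are
\begin{gather*}
0.088388,\quad0.068129,\quad0.020495,\quad0.006022,\\
0.001396,\quad0.000824,\quad0.000353,\quad0.000248 .
\end{gather*}
From the third term on, the series alternates and its terms decrease in modulus. So $E$ lies between its eighth and seventh partial sums, which gives $-0.00512<E<-0.00485$. In particular, $\sum_{3\nmid j}B_j<0$. Since $2A^{7/6}<20.81$,
\[
\sum_jB_j=1-2^{-1/6}+2A^{7/6}E>0.1091-0.1066>0 .\qedhere
\]
\end{proof}

Since the partial sums tend to $-\infty$ or $+\infty$, so do their Ces\`aro means, and so does every other regular average of them with non-negative weights. This answers (Q3). The order of summation is part of the statement: the theorem makes no claim about summing in the order of the Laplace eigenvalues.

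\end{document}
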